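# The Independence Needed for Relative-Error Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Long and Srinivasan showed that $O(L/(\alpha^2\nu))$ independent examples, where $L=d\ln\frac1\nu+\ln\frac1\delta$, suffice to estimate all expectations in a class of pseudo-dimension $d$ to within $\alpha$ in the relative metric $d_\nu$, with probability $1-\delta$. We determine how far the assumption of independence can be weakened. Suppose that $\nu\le1/100$, $\alpha\le1/8$, $\delta\le1/5$, and that $RL/(\alpha^2\nu)$ examples are used, where $R$ exceeds an absolute constant. Then the least $k$ for which $k$-wise independence suffices is $\Theta(d+L/\log R)$. The lower bound holds for every estimator. Its second term also applies to $\epsilon$-nets, and to learners that must choose from the given class. For even $k$ between $4d$ and $L$, we also bound the sample complexity itself. This bound is optimal to within a constant factor when $\alpha$ is sufficiently small in terms of the other parameters.

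**Keywords:** Sample complexity, limited independence, relative approximations, empirical process theory, lower bounds.

## 1 Introduction

In Haussler's decision theoretic model [9], a learner sees random examples and must find a hypothesis whose expected loss is close to the smallest available. One way to do so is to estimate the expected losses of all hypotheses from a single sample. Abstractly, we are given a class $\mathcal F$ of $[0,1]$-valued functions and examples $x_1,\dots,x_m$ with an unknown distribution $P$, and we must estimate the expectation of every $f\in\mathcal F$. Accuracy is measured by the metric
$$d_\nu(r,s)=\frac{|r-s|}{r+s+\nu},$$
which behaves like relative error for values above $\nu$.

Let $d$ be the pseudo-dimension of $\mathcal F$, and put
$$L=d\ln\frac1\nu+\ln\frac1\delta .$$
Li, Long and Srinivasan [14] proved that, with
$$O\left(\frac{L}{\alpha^2\nu}\right)\tag{1}$$
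independent examples, all sample averages are within $d_\nu$-distance $\alpha$ of the expectations with probability $1-\delta$. They also proved that no smaller order of magnitude is enough. Their theorem contains the standard bounds for $\epsilon$-nets and $\epsilon$-approximations, and it is a basic tool in algorithm design [8]. In that setting, samples are often produced by hashing or from a short seed, and are only *$k$-wise independent*. How large must $k$ be for (1) to remain true?

We prove that the answer is $\Theta(L)$. More generally, suppose that $RL/(\alpha^2\nu)$ examples are used, with $R$ at least a large constant and $\nu,\alpha,\delta$ below small constants. Then the independence that is necessary and sufficient is
$$\Theta\left(d+\frac{d\log\frac1\nu+\log\frac1\delta}{\log R}\right).\tag{2}$$
Thus the factor $\log\frac1\nu$ in (1) is paid twice, once in the number of examples and once in their independence. For fixed $\delta$, reducing the independence to $O(d)$ costs a power of $1/\nu$ in the sample size. Replacing the sample average by a median of means, or by any other estimator, does not avoid this cost. The same construction shows that the usual bound for random $\epsilon$-nets [11, 3] needs $\Omega(d\log\frac1\epsilon+\log\frac1\delta)$-wise independence.

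For a given even $k$ with $4d\le k\le L$, we show that
$$O\left(\frac{k}{\alpha^2\nu}\left(\frac1{\delta\nu^d}\right)^{2/k}\right)\tag{3}$$
examples suffice. When $\alpha$ is sufficiently small in terms of the other parameters, no estimator improves on (3) by more than an absolute constant factor. For general $\alpha$, our lower bound has $\nu^{d/2}$ in place of $\nu^d$. We do not close this gap, which affects only the constant in (2).

The closest earlier work we know of is by Goodrich and Ramos [7], who obtained relative approximations from $k$-wise independent samples. They analyze such a sample by a union bound, so its size grows with the number of sets in the class. The proofs of (1) in [14, 6] avoid this dependence by symmetrization or by repeated subsampling, and both use a fully random sample. For a single function, tail bounds under limited independence are given in [1, 19], and extremal distributions are studied in [2]. Lower bounds on independence are known for partial sums [15], for the largest bucket of a hash table [12], and for min-wise hashing [18, 4]. These results do not yield the product $d\log\frac1\nu$. Nor, as we explain in Section 4, does the hard instance of [14].

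Our upper bound uses chaining, as in [14]. We end the chain with a counting argument in the style of Clarkson and Shor [5], which looks at only $k$ examples at a time. For the lower bound, we construct about $\nu^{-d}$ orthogonal perturbations of a distribution $P$. We then show that independent examples from a random perturbation can be passed off as $k$-wise independent examples from $P$. Here we use the method of O'Donnell and Zhao [17], which combines linear programming duality with hypercontractivity, together with a low-degree second moment calculation of the kind surveyed in [13]. That method gives the exponent $d/2$. To reach the exponent $d$, we prove a sharper inequality for nonnegative polynomials of Gaussian variables.

## 2 Preliminaries

The domain $X$ is countably infinite. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ of a class of functions from $X$ to $[0,1]$ is the VC-dimension of the family of sets $\{(x,t):f(x)\ge t\}$, $f\in\mathcal F$. We write $\mathbf E_P(f)$ for the expectation of $f$ and $\hat{\mathbf E}(f)=\frac1m\sum_i f(x_i)$ for its sample average. For a random variable $Y$, let $\|Y\|_k=(\mathbf E|Y|^k)^{1/k}$. We use the facts that $d_\nu$ is a metric on $[0,\infty)$ and that it is compatible with the order of the reals [9].

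A *$(k,P)$-sample* is a random sequence $x_1,\dots,x_m$ in which any $k$ or fewer terms are independent, each with distribution $P$. Throughout,
$$d\ge1,\qquad 0<\nu\le\tfrac1{100},\qquad 0<\alpha\le\tfrac18,\qquad 0<\delta\le\tfrac15,$$
so that $L\ge4.6d+1.6$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

We need Haussler's packing bound.

**Lemma 1 ([10])** *Let $\mathrm{Pdim}(\mathcal F)\le d$ and $0<\epsilon\le1$. If $\mathbf E_P|f-g|>\epsilon$ for all distinct $f,g\in\mathcal F$, then $|\mathcal F|\le e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$.*

The following moment bound is standard (see [1, 19]). For even $k$, the $k$th moment is the same as for independent examples, and for those the bound follows by integrating Bernstein's inequality.

**Lemma 2** *If $k$ is even and $g:X\to[-1,1]$, then every $(k,P)$-sample of size $m$ satisfies*
$$\|\hat{\mathbf E}(g)-\mathbf E_P(g)\|_k\le C_0\left(\sqrt{\frac{k\,\mathbf E_P|g|}{m}}+\frac km\right).$$

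The hypercontractive inequality $\|r\|_4\le3^{k/2}\|r\|_2$, together with Hölder's inequality, gives the next lemma.

**Lemma 3 (see [16])** *If $r$ is a polynomial of degree at most $k$ in independent uniform signs, or in independent standard Gaussian variables, then $\|r\|_2\le3^k\|r\|_1$.*

For a finite set $Z$, let $\mathcal J_k$ be the linear span of the functions on $Z^m$ that depend on at most $k$ coordinates. We use duality in the following form (compare [2, 17]).

**Lemma 4** *Let $P$ be a distribution on $Z$, let $\mu$ be a nonnegative measure on $Z^m$, and let $K>0$. Suppose that $\int h\,d\mu\le K\,\mathbf E_{P^m}(h)$ for every nonnegative $h\in\mathcal J_k$. Then some $(k,P)$-sample has a distribution $D$ with $D\ge\mu/K$.*

**Proof:** The functional $h\mapsto\mathbf E_{P^m}(h)-\frac1K\int h\,d\mu$ is nonnegative on the nonnegative members of $\mathcal J_k$. By Farkas' lemma, it agrees on $\mathcal J_k$ with integration against some nonnegative measure $\rho$. The measure $D=\rho+\mu/K$ then agrees with $P^m$ on $\mathcal J_k$, and in particular has total mass 1. □

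An *estimator* for $\mathcal F$ is a possibly randomized rule that, given the sample, outputs a nonnegative number for each $f\in\mathcal F$. The output is *accurate for $P$* if each of these numbers is within $d_\nu$-distance $\alpha$ of the corresponding $\mathbf E_P(f)$. The estimator *succeeds at $(m,k)$* if, for every $P$ and every $(k,P)$-sample of size $m$, its output is accurate for $P$ with probability at least $1-\delta$.

Let $\mathrm{ind}(m)$ be the least $k\ge1$ such that the sample average succeeds at $(m,k)$ for every class of pseudo-dimension at most $d$. Let $\mathrm{opt}_k$ be the least $M$ such that it succeeds at $(m,k)$ for every such class and every $m\ge M$. Define $\mathrm{ind}^*(m)$ and $\mathrm{opt}^*_k$ in the same way, but allowing an arbitrary estimator, which may depend on the class and on all the parameters. Our main results are as follows.

**Theorem 5** *There are constants $c,C$ such that, if $m=RL/(\alpha^2\nu)$ and $R\ge C$, then*
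$$c\left(d+\frac L{\ln R}\right)\le\mathrm{ind}^*(m)\le\mathrm{ind}(m)\le6d+\frac{4L}{\ln R}.$$

**Theorem 6** *There are constants $c,C$ such that, for every even $k$ with $4d\le k\le L$,*
$$\frac{ck}{\alpha^2\nu}\left(\frac1{\delta\nu^{d/2}}\right)^{2/k}\le\mathrm{opt}^*_k\le\mathrm{opt}_k\le\frac{Ck}{\alpha^2\nu}\left(\frac1{\delta\nu^{d}}\right)^{2/k}.$$
*Moreover, there is an $\alpha_0=\alpha_0(d,k,\nu,\delta)>0$ such that, for $\alpha\le\alpha_0$, the lower bound holds with $\nu^d$ in place of $\nu^{d/2}$.*

## 3 Upper bound

Chaining will approximate each function up to a remainder of very small expectation. There may be infinitely many remainders, so a union bound over them is not available. We use the following lemma instead.

**Lemma 7** *Let $\mathcal G$ be a finite family of events with VC-dimension at most $d$, each of probability at most $\epsilon\le1/2$. Let $k\ge d$. The probability $\theta$ that $k$ independent points all lie in a common member of $\mathcal G$ is at most $11^k\epsilon^{k-d}$.*

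**Proof:** Draw $n=\lceil k/\epsilon\rceil$ independent points $w_1,\dots,w_n$. Call $I\subseteq\{1,\dots,n\}$ a *trace* if $I=\{i:w_i\in g\}$ for some $g\in\mathcal G$. By the Sauer–Shelah lemma, there are at most $(en/d)^d$ traces.

Fix $I$ of size $k$. With probability $\theta$, some $g$ contains the points indexed by $I$. Choose such a $g$ using only these points. It then misses all the other points with probability at least $(1-\epsilon)^{n-k}\ge4^{-k}$. Summing over $I$ gives
$$\theta\,4^{-k}(n/k)^k\le\theta\,4^{-k}\binom nk\le(en/d)^d\le e^k(n/k)^d .$$
Hence $\theta\le(4e)^k(k/n)^{k-d}\le11^k\epsilon^{k-d}$. □

**Lemma 8** *Let $k\ge4d$ be even, and put $\Lambda=(\delta\nu^d)^{-1/k}$. If $\mathrm{Pdim}(\mathcal F)\le d$ and $m\ge C_1k\Lambda^2/(\alpha^2\nu)$, then the sample average succeeds at $(m,k)$.*

**Proof:** Since $X$ is countable, $\mathcal F$ has a countable subset that is dense for pointwise convergence. The failure event is therefore an increasing union of failure events of finite subclasses, and we may assume that $\mathcal F$ is finite.

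Let $J$ be the least integer with $4^J\ge528\Lambda^2/\alpha$, so that $2^J\le46\Lambda/\sqrt\alpha$. For $0\le j\le J$, put $\epsilon_j=\nu16^{-j}$, and let $F_j$ be a maximal subset of $\mathcal F$ whose pairwise $L_1(P)$-distances exceed $\epsilon_j$. Lemma 1 and $d/k\le1/4$ give
$$|F_j|^{1/k}\le3\cdot2^j\nu^{-d/k}.\tag{4}$$
Let $\pi_j$ map each function to a nearest member of $F_j$. For $f\in\mathcal F$, put $f_J=\pi_J(f)$, and then $f_{j-1}=\pi_{j-1}(f_j)$ for $j=J,\dots,1$.

We first control the chain $f_0,\dots,f_J$. Define
$$\Delta_0=\max_{g\in F_0}\frac{|(\hat{\mathbf E}-\mathbf E_P)(g)|}{\mathbf E_P(g)+\nu},\qquad
\Delta_j=\max_{g\in F_j}\frac{|(\hat{\mathbf E}-\mathbf E_P)(g-\pi_{j-1}(g))|}{\nu}\quad(j\ge1),$$
and let $\Delta=\sum_{j=0}^J\Delta_j$. Put $s=\nu m/k$, so that $s\ge C_1\Lambda^2/\alpha^2$. The $k$th power of a maximum is at most the sum of the $k$th powers, so Lemma 2 and (4) yield
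$$\|\Delta_j\|_k\le3C_0\nu^{-d/k}\left(\frac{4\cdot2^{-j}}{\sqrt s}+\frac{2^j}s\right)\qquad(0\le j\le J).$$
By the triangle inequality and Markov's inequality, with probability at least $1-\delta/2$,
$$\Delta\le6C_0\Lambda\left(\frac8{\sqrt s}+\frac{2^{J+1}}s\right)\le6C_0\left(\frac{8\alpha}{\sqrt{C_1}}+\frac{92\alpha^{3/2}}{C_1}\right)\le\frac\alpha6,\tag{5}$$
provided that $C_1$ is large enough.

We next control the remainders $f-f_J$. Put $\epsilon=\epsilon_J$ and
$$\Psi(z_1,\dots,z_k)=\max_{f\in\mathcal F}\prod_{i=1}^k|f(z_i)-f_J(z_i)|.$$
Fix $g\in F_J$. For each $f$ with $f_J=g$, consider the set of $(x,t)\in X\times[0,1]$ for which exactly one of $f(x)\ge t$ and $g(x)\ge t$ holds. These sets form a family of VC-dimension at most $d$, since taking symmetric differences with a fixed set preserves VC-dimension. Each has measure at most $\epsilon$ when $x$ has distribution $P$ and $t$ is uniform.

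The product in the definition of $\Psi$ is the probability, over independent uniform $t_1,\dots,t_k$, that the set associated with $f$ contains every $(z_i,t_i)$. Applying Lemma 7 for each $g$ gives
$$\mathbf E_{P^k}(\Psi)\le|F_J|\,11^k\epsilon^{k-d}\le33^k\epsilon^{k-2d}.$$

Suppose that $\hat{\mathbf E}|f-f_J|\ge\alpha\nu/4$ for some $f$. The numbers $|f(x_i)-f_J(x_i)|$ lie in $[0,1]$ and have sum $S\ge\alpha\nu m/4\ge2k$. Summing over ordered $k$-tuples of distinct indices, we get
$$\sum\Psi(x_{i_1},\dots,x_{i_k})\ge S(S-1)\cdots(S-k+1)\ge(\alpha\nu m/8)^k.$$
By $k$-wise independence, the left side has expectation at most $m^k\mathbf E_{P^k}(\Psi)$. So such an $f$ exists with probability at most
$$\left(\frac{264\epsilon}{\alpha\nu}\right)^k\epsilon^{-2d}\le\left(\frac{264}{\alpha4^J}\right)^k\nu^{-2d}\le2^{-k}\Lambda^{-2k}\nu^{-2d}=2^{-k}\delta^2\le\frac\delta2,$$
where the first inequality uses $k-2d\ge k/2$.

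Finally, suppose that (5) holds and that no such $f$ exists. For every $f$ we have $\mathbf E_P(f_0)\le\mathbf E_P(f)+2\nu$ and $\mathbf E_P|f-f_J|\le\alpha\nu/4$. Therefore
$$|\hat{\mathbf E}(f)-\mathbf E_P(f)|\le\Delta\cdot(\mathbf E_P(f)+3\nu)+\alpha\nu/2\le\alpha(\mathbf E_P(f)+\nu),$$
and the sample averages are accurate for $P$. □

Lemma 8 is the upper bound of Theorem 6. For Theorem 5, let $k$ be the least even integer that is at least $\max\{4d,4L/\ln R\}$. Then $k\le6d+4L/\ln R$ and $\Lambda^2=e^{2L/k}\le\sqrt R$. If $\ln R\ge4$, we also have $k\le2L$. Thus $C_1k\Lambda^2\le2C_1L\sqrt R\le RL$ for $R\ge\max\{e^4,4C_1^2\}$, and Lemma 8 applies.

## 4 Lower bound

The hard instance of [14] is the uniform distribution on $d$ groups of $n\approx1/\nu$ points, with functions that select at most one point from each group. It needs little independence. The error of any function is at most the sum, over the groups, of the largest error of a point in the group. By Lemma 2, the $L_k$ norm of this sum is
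$$O\left(dn^{1/k}\left(\sqrt{k/(ndm)}+k/m\right)\right).$$
For constant $\delta$, the bound (1) therefore holds on that instance with $k=O(\log\frac1\nu)$, whatever the value of $d$. We need a class that does not split into $d$ parts in this way.

Let $q$ be an odd prime, and let $Z=(\mathbb F_q^d\times\mathbb F_q)\cup\{\star\}$, where $\star$ is one additional point. We regard $Z$ as a subset of $X$ and extend all functions by zero. For $a\in\mathbb F_q^d$, let $f_a$ be the indicator function of
$$\{(u,y):y=\langle a,u\rangle\ne0\},$$
and put $\mathcal F_q=\{f_a:a\ne0\}$.

This class has VC-dimension at most $d$, even if the zero function $f_0$ is added. Indeed, suppose that the points $(u_i,y_i)$ are shattered. Some $a$ satisfies all the equations $\langle a,u_i\rangle=y_i$, and for each $j$ some $a_j$ satisfies all but the $j$th. Then $\langle a-a_j,u_i\rangle$ is nonzero exactly when $i=j$, so the $u_i$ are linearly independent.

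The first term of the lower bound comes from the familiar fact that a random linear form takes independent values at linearly independent points.

**Lemma 9** *For every $m$, there is a $q$ such that no estimator for $\mathcal F_q$ succeeds at $(m,d)$.*

**Proof:** Let $U$ be uniform on $\mathbb F_q^d\times\mathbb F_q$, and let $U_a$ be uniform on the graph of $u\mapsto\langle a,u\rangle$. Draw $u_1,\dots,u_m$ independently and uniformly. If every $d$ or fewer of them are linearly independent, put $y_i=\langle a,u_i\rangle$ for one uniformly random $a$. Otherwise, draw the $y_i$ independently and uniformly. The pairs $(u_i,y_i)$ form a $(d,U)$-sample.

As $q\to\infty$, the distribution of this sample is within total variation distance $o(1)$ of the average of the $U_a^m$ over $a\neq0$. Also, $\mathbf E_U(f_a)\to0$ and $\mathbf E_{U_a}(f_a)\to1$, so for large $q$ no output is accurate for both $U$ and $U_a$. An estimator that works for every $U_a^m$ thus fails on our sample with probability at least $1-\delta-o(1)>\delta$. □

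For the second term, choose a prime $q$ with $1/(2\nu)\le q\le1/\nu$. Give weight 1 to each point $(u,y)$ and weight $q^d-q^{d-1}$ to $\star$, and normalize to get a distribution $P$. For every $a\ne0$,
$$\mathbf E_P(f_a)=P(\star)=p,\qquad\text{where }p=\frac{q-1}{q^2+q-1}\in[\nu/2,\,2\nu].$$
Let $\mathcal I$ contain one vector from each pair $\{a,-a\}$ with $a\ne0$. Its size is
$$N=(q^d-1)/2\ge(2\nu)^{-d}/3 .$$

For $a\in\mathcal I$, put $v_a=f_a-f_{-a}$. Equivalently, $v_a(u,y)=\mathbf 1[y=\langle a,u\rangle]-\mathbf 1[y=-\langle a,u\rangle]$, so
$$\sum_{u,y}v_a(u,y)v_b(u,y)=2\,|\{u:\langle a-b,u\rangle=0\}|-2\,|\{u:\langle a+b,u\rangle=0\}|.$$
It follows that, for distinct $a,b\in\mathcal I$,
$$\mathbf E_P(v_a)=0,\qquad\mathbf E_P(v_a^2)=2p,\qquad\mathbf E_P(v_av_b)=0.\tag{6}$$

For $0<\beta\le1$, define the distribution $P_a(z)=(1-\beta v_a(z))P(z)$. It satisfies $\mathbf E_{P_a}(f_a)=(1-\beta)p$. Put
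$$\mu=\frac1N\sum_{a\in\mathcal I}P_a^m,\qquad\lambda=\beta\sqrt{2pm},\qquad T=\sum_{w=0}^k\frac{\lambda^{2w}}{w!}.$$

Call $A:Z^m\to[0,1]$ a *detector* if $\mathbf E_{P_a^m}(A)\ge1-\delta$ for every $a\in\mathcal I$. We say that the perturbations are *concealed* if, for every detector $A$, there is a $(k,P)$-sample of size $m$ on which the expectation of $A$ exceeds $\delta$.

**Lemma 10** *The perturbations are concealed if either*

*(i) $3^k\sqrt T\le\sqrt N/(8\delta)$, or*

*(ii) $e^{\lambda^2}\le N/(3\delta)$.*

**Proof:** Assume (i). Let $\tau$ be the involution of $Z$ that fixes $\star$ and sends $(u,y)$ to $(u,-y)$. It preserves $P$ and changes the sign of each $v_a$. Draw $\vec z$ from $P^m$. Given signs $\vec s\in\{-1,1\}^m$, let $x_i=z_i$ if $s_i=1$, and let $x_i=\tau(z_i)$ otherwise.

If the signs are uniform, then $\vec x$ has distribution $P^m$. Suppose instead that, given $\vec z$, they have density
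$$\phi_{\vec z}(\vec s)=\frac1N\sum_{a\in\mathcal I}\prod_{i=1}^m(1-\beta s_iv_a(z_i))$$
with respect to the uniform distribution. Then $\vec x$ has distribution $\mu$. To see this, note that for a fixed $a$ the $x_i$ are independent, and $x_i=z$ with probability
$$\tfrac12P(z)(1-\beta v_a(z))+\tfrac12P(\tau z)(1+\beta v_a(\tau z))=P_a(z).$$

The coefficient of $\prod_{i\in S}s_i$ in $\phi_{\vec z}$ is $\frac{(-\beta)^{|S|}}N\sum_a\prod_{i\in S}v_a(z_i)$. For $S\ne\emptyset$, its mean square over $\vec z$ is $(2p\beta^2)^{|S|}/N$, by (6). Let $W(\vec z)$ be the sum of the squares of these coefficients over $1\le|S|\le k$. Then
$$\mathbf E(W)=\frac1N\sum_{w=1}^k\binom mw(2p\beta^2)^w\le\frac TN .$$
Let $\mu'$ be the part of $\mu$ contributed by those $\vec z$ with $W(\vec z)\le4T/N$. By Markov's inequality, $\mu-\mu'$ has mass at most $1/4$.

Let $h\in\mathcal J_k$ be nonnegative. For fixed $\vec z$, the value $h(\vec x)$ is a nonnegative polynomial $h_{\vec z}$ of degree at most $k$ in $\vec s$. Taking expectations over uniform signs, the Cauchy–Schwarz inequality and Lemma 3 give
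$$\mathbf E(\phi_{\vec z}h_{\vec z})\le\mathbf E(h_{\vec z})+\sqrt{W(\vec z)}\,\|h_{\vec z}\|_2\le\left(1+3^k\sqrt{W(\vec z)}\right)\mathbf E(h_{\vec z}).$$
When $W(\vec z)\le4T/N$, the factor in parentheses is at most $1+\frac1{4\delta}\le\frac1{2\delta}$. Hence $\int h\,d\mu'\le\frac1{2\delta}\mathbf E_{P^m}(h)$.

By Lemma 4, some $(k,P)$-sample has distribution $D\ge2\delta\mu'$. Every detector $A$ then satisfies
$$\mathbf E_D(A)\ge2\delta\left(1-\delta-\tfrac14\right)>\delta .$$

Now assume (ii). By (6), the density of $\mu$ with respect to $P^m$ has variance
$$\frac{(1+2p\beta^2)^m-1}N\le\frac1{3\delta}.$$
If $\mathbf E_{P^m}(A)\le\delta$, the Cauchy–Schwarz inequality gives $\mathbf E_\mu(A)\le\delta+1/\sqrt3<1-\delta$, so $A$ is not a detector. Thus independent examples from $P$ already serve as the required sample. □

Concealment rules out estimation, and two other tasks as well. A *learner* for a class $\mathcal F$ of loss functions is a possibly randomized rule that outputs a member $f$ of $\mathcal F$. It *succeeds at $(m,k)$* if, for every $P$ and every $(k,P)$-sample of size $m$, with probability at least $1-\delta$,
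$$d_\nu\Big(\mathbf E_P(f),\ \inf_{g\in\mathcal F}\mathbf E_P(g)\Big)\le\alpha .$$

**Theorem 11** *There are constants $c_1,c_2$ for which the following holds. Let $1\le k\le L$ and $Q=k\left(\delta^{-2}(2\nu)^{-d}\right)^{1/k}$.*

*(a) If $m\le c_1Q/(\alpha^2\nu)$, then no estimator for $\mathcal F_q$ succeeds at $(m,k)$.*

*(b) If $m\le c_1Q/(\alpha^2\nu)$, then there is a class of pseudo-dimension at most $d$ for which no learner succeeds at $(m,k)$.*

*(c) If $m\le c_1Q/\nu$, then there is a $(k,P)$-sample of size $m$ that, with probability greater than $\delta$, misses some set in $\mathcal F_q$ of probability at least $\nu/2$.*

*Furthermore, $c_1Q\ge RL$ whenever $R\ge e$ and $k\le c_2L/\ln R$.*

**Proof:** Put
$$Y=\frac1{9e}\left(\frac{\sqrt N}{8\delta}\right)^{2/k}.$$
We claim that the perturbations are concealed whenever $\lambda^2\le kY/2$.

If $Y\ge1$, then $T\le Y^k\sum_wk^w/w!\le(eY)^k$, so condition (i) of Lemma 10 holds. If $Y<1$, then $\lambda^2\le L/2$. In this case condition (ii) holds, because
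$$\ln\frac N{3\delta}\ge L-d\ln2-\ln9\ge L/2 .$$
This proves the claim.

The bound on $N$ gives $kY\ge Q/(1728e)$, and we have $\lambda^2\le4\beta^2\nu m$. Take $\beta=8\alpha$ in (a) and (b), and $\beta=1$ in (c). If $c_1$ is small enough, the perturbations are concealed in each case.

For (a), since $\nu\le2p$, we have
$$d_\nu(p,(1-\beta)p)>\beta/4\ge2\alpha.\tag{7}$$
So no output is accurate for both $P$ and $P_a$. Suppose that an estimator succeeds, and let $A(\vec x)$ be the probability that its output on $\vec x$ is not accurate for $P$. Independent examples from $P_a$ form a $(k,P_a)$-sample, so $A$ is a detector. By concealment, the estimator fails with probability greater than $\delta$ on some $(k,P)$-sample, a contradiction.

For (b), add to $\mathcal F_q$ the function $f_\star$ that equals $1-\beta/2$ at $\star$ and 0 elsewhere. No function in the class is positive both at $\star$ and at another point, and $f_\star=f_0$ away from $\star$. The pseudo-dimension is therefore still at most $d$.

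Under $P$ and under each $P_a$, the expectation of $f_\star$ is $(1-\beta/2)p$. The $d_\nu$-distance from this number to each of $p$ and $(1-\beta)p$ exceeds $\beta/8=\alpha$. Thus $f_\star$ is the only acceptable output under $P$, and it is unacceptable under every $P_a$. For a successful learner, the probability of not outputting $f_\star$ would be a detector, and concealment again gives a contradiction.

For (c), we have $\mathbf E_{P_a}(f_a)=0$ when $\beta=1$. The indicator of the event that the sample misses some member of $\mathcal F_q$ is therefore a detector.

For the last statement, put $t=L/k$. Since $2\nu\le\sqrt\nu$,
$$Q\ge ke^{t/2}=Le^{t/2}/t\ge Le^{t/4}/4 .$$
So $c_1Q\ge RL$ as soon as $t\ge4\ln(4R/c_1)$. For $R\ge e$, this follows from $t\ge(\ln R)/c_2$ if $c_2$ is small enough. □

Lemma 9 and Theorem 11(a) together prove the lower bound of Theorem 5. Since $2^{d/k}\le2$ for $k\ge d$, Theorem 11(a) also proves the first lower bound of Theorem 6. Part (c), with $\epsilon=\nu/2$, gives the statement about $\epsilon$-nets in the introduction.

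It remains to replace $\sqrt N$ by $N$ when $\alpha$ is small. The square root came from the Cauchy–Schwarz inequality. In the next lemma, we bound the main terms using positivity, and apply Cauchy–Schwarz only to terms that involve at least two perturbations.

**Lemma 12** *Let $G$ be a standard Gaussian vector in $\mathbf R^n$, where $n\ge N$, and let $e_1,\dots,e_n$ be the standard basis. Every nonnegative polynomial $r$ of degree at most $k$ satisfies*
$$\frac1N\sum_{a=1}^N\mathbf E\,r(G-\lambda e_a)\le\left(\frac94+\frac54\cdot\frac{6^k\sqrt T}N\right)\mathbf E\,r(G).$$

**Proof:** By integrating out the other coordinates and rescaling, we may assume that $n=N$ and $\mathbf E\,r(G)=1$. Call the left side $V$, and put
$$B=3^k\sqrt T,\qquad\eta=\frac1{N+2^kB}.$$

Let $H_w$ be the orthonormal Hermite polynomials, so that $\mathbf E\,H_w(G_1-\lambda)=(-\lambda)^w/\sqrt{w!}$. If $g$ is a nonnegative polynomial of degree at most $k$ in one variable, then Lemma 3 gives
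$$\mathbf E\,g(G_1-\lambda)\le\sqrt T\,\|g(G_1)\|_2\le B\,\mathbf E\,g(G_1).$$
Since $\eta B\le1$, the linear functional
$$\ell(g)=(1+\eta)\,\mathbf E\,g(G_1)-\eta\,\mathbf E\,g(G_1-\lambda)$$
is nonnegative on all such $g$. It satisfies $\ell(H_0)=1$, and $\ell(H_w)=-\eta(-\lambda)^w/\sqrt{w!}$ for $w\ge1$.

Apply $\ell$ to each variable of $r$ in turn. Each step produces a nonnegative polynomial of degree at most $k$ in the remaining variables, so the final number is nonnegative. To compute it, write $r=\sum_\omega\hat r(\omega)\prod_aH_{\omega_a}$. Let $|\omega|=\sum_a\omega_a$ and $\omega!=\prod_a\omega_a!$, and let $j(\omega)$ be the number of nonzero entries of $\omega$. Then
$$0\le\sum_{|\omega|\le k}\hat r(\omega)\,(-\eta)^{j(\omega)}\,\frac{(-\lambda)^{|\omega|}}{\sqrt{\omega!}}.\tag{8}$$
The term with $j(\omega)=0$ equals 1. The terms with $j(\omega)=1$ sum to $-\eta N(V-1)$.

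To bound the other terms, fix a support of size $j$. By the multinomial theorem, the sum of $\lambda^{2|\omega|}/\omega!$ over the $\omega$ with this support and $|\omega|\le k$ is at most
$$\sum_{w\le k}\frac{(j\lambda^2)^w}{w!}\le j^kT\le2^{kj}T .$$
There are at most $N^j/j!$ supports of size $j$. Put $y=2^kN\eta^2$. Since $(N+2^kB)^2\ge4N2^kB$, we have $y\le1/(4B)\le1$. By the Cauchy–Schwarz inequality and Lemma 3, the terms of (8) with $j(\omega)\ge2$ sum to at most
$$3^k\Big(T\sum_{j\ge2}y^j/j!\Big)^{1/2}\le By\le\frac14 .$$
Thus (8) gives $\eta N(V-1)\le5/4$. Substituting the value of $\eta$ completes the proof. □

We transfer this inequality to samples by the central limit theorem.

**Lemma 13** *Fix $q,d,k,\delta$ and $\lambda>0$ such that $6^k\sqrt T\le N/(4\delta)$. For all sufficiently large $m$, the perturbations with $\beta=\lambda/\sqrt{2pm}$ are concealed.*

**Proof:** Put $K=0.78/\delta$. It is enough to show that, for large $m$, every nonnegative $h\in\mathcal J_k$ satisfies $\mathbf E_\mu(h)\le K\,\mathbf E_{P^m}(h)$. Lemma 4 then provides a $(k,P)$-sample on which every detector has expectation at least $(1-\delta)/K>\delta$.

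Suppose that, for infinitely many $m$, some nonnegative $h_m\in\mathcal J_k$ violates this inequality. Both measures are invariant under permutations of the examples, so by averaging we may take $h_m$ to be symmetric. A symmetric member of $\mathcal J_k$ is a polynomial of degree at most $k$ in the numbers of occurrences of the points of $Z$.

Identify $\mathcal I$ with $\{1,\dots,N\}$. By (6), the functions $\psi_a=v_a/\sqrt{2p}$ extend to an orthonormal basis $\psi_1,\dots,\psi_n$ of the mean-zero functions in $L_2(P)$. Put
$$\xi_j=\frac1{\sqrt m}\sum_{i=1}^m\psi_j(x_i).$$
The numbers of occurrences are affine functions of $\xi$, so $h_m=r_m(\xi)$ for a nonzero polynomial $r_m$ of degree at most $k$ on $\mathbf R^n$. Scale each $r_m$ so that its coefficient vector has norm 1. Pass to a subsequence along which $r_m$ converges, and call the limit $r$. Then $r\ne0$.

Under $P^m$, the vector $\xi$ converges in distribution to $G$. Under $P_a^m$, it has mean exactly $-\lambda e_a$ and its covariance tends to the identity, so it converges in distribution to $G-\lambda e_a$. In both cases all moments converge as well, because the summands $\psi_j(x_i)$ are independent over $i$ and uniformly bounded.

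Every open ball contains a possible value of $\xi$ once $m$ is large, and $r_m$ is nonnegative at all such values. Hence $r$ is nonnegative on $\mathbf R^n$, and $\mathbf E\,r(G)>0$. Taking limits in the violated inequality gives
$$\frac1N\sum_{a=1}^N\mathbf E\,r(G-\lambda e_a)\ge K\,\mathbf E\,r(G).$$
This contradicts Lemma 12, since $\frac94+\frac5{16\delta}\le\frac{0.7625}\delta<K$. □

**Theorem 14** *Let $d\le k\le L$. There is an $\alpha_0=\alpha_0(d,k,\nu,\delta)>0$ such that, for $\alpha\le\alpha_0$,*
$$\mathrm{opt}^*_k\ge\frac{ck}{\alpha^2\nu}\left(\frac1{\delta\nu^d}\right)^{2/k}.$$

**Proof:** Put
$$Y=\frac1{36e}\left(\frac N{4\delta}\right)^{2/k}.$$
Since $N\ge(2\nu)^{-d}/3$ and $k\ge d$, the number $Y$ is at least an absolute constant times $(\delta\nu^d)^{-2/k}$. So it suffices to prove that $\mathrm{opt}^*_k=\Omega(kY/(\alpha^2\nu))$. If $Y<1$, this follows from Theorem 11(a), because $Q\ge k$.

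If $Y\ge1$, take $\lambda^2=kY$. Then $T\le(eY)^k$, and so $6^k\sqrt T\le N/(4\delta)$. Let
$$m=\left\lfloor\frac{\lambda^2}{128p\alpha^2}\right\rfloor,\qquad\beta=\frac\lambda{\sqrt{2pm}}\ge8\alpha .$$
As $\alpha\to0$, we have $m\to\infty$ and $\beta\to0$. For small enough $\alpha$, Lemma 13 therefore shows that the perturbations are concealed. Inequality (7) still holds, so the argument for Theorem 11(a) shows that no estimator for $\mathcal F_q$ succeeds at $(m,k)$. Since $p\le2\nu$,
$$\mathrm{opt}^*_k\ge m+1\ge\frac{kY}{256\alpha^2\nu}.\qquad\square$$

This completes the proof of Theorem 6.
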